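\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\CRPQ}{\mathsf{CRPQ}}
\newcommand{\CTRPQ}{\mathsf{C2RPQ}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\CTW}{\mathsf{TW}_{\mathrm{crpq}}}
\newcommand{\CCTW}{\mathsf{TW}_{\mathrm{c2rpq}}}

\title{Tight Lower Bounds for Reverse Engineering Conjunctive Queries and Conjunctive Regular Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query by example (QBE) and definability ask whether a set of labeled tuples is consistent with some query from a given class. Barcel\'o and Romero proved that both problems are EXPTIME-complete for conjunctive queries (CQs) of treewidth at most $k$, for each fixed $k\ge1$. They left open the complexity for conjunctive regular path queries (CRPQs). We show that both problems are EXPTIME-hard for every class between the CQs of treewidth one and the two-way CRPQs, and coNEXPTIME-hard if such a class contains all CQs. Hence they are coNEXPTIME-complete for CRPQs, and EXPTIME-complete for CRPQs of treewidth at most any fixed $k\ge1$. If $k$ is part of the input and written in binary, they become 2EXPTIME-complete, for CQs and CRPQs alike. For fixed $k$ and a fixed number $m$ of positive examples, with $km$ large enough, we prove unconditionally that QBE over a database $\D$ requires time $\|\D\|^{\Omega(km)}$, which is tight for CQs. Finally, it is EXPTIME-hard to tell whether a CQ of treewidth one classifies all examples correctly or every two-way CRPQ errs on almost half of them. All lower bounds hold for unary examples over graph databases with five labels.
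\end{abstract}

\section{Introduction}

A user who cannot write a query may still be able to say which tuples it should return. The \emph{query-by-example} (QBE) problem for a class $\C$ of queries formalizes this situation. Given a database $\D$ and relations $S^+$ and $S^-$ over it, we look for a query in $\C$ that selects every tuple of $S^+$ and no tuple of $S^-$. Such a query is an \emph{explanation}. In the \emph{definability} problem, every tuple outside $S^+$ counts as negative.

For conjunctive queries (CQs), both problems are coNEXPTIME-complete \cite{Willard,CD}. Barcel\'o and Romero \cite{BR} relaxed the homomorphism test behind this bound to an existential pebble game. They showed that the relaxed test captures explanations of treewidth at most $k$, and that the resulting problems are EXPTIME-complete for each fixed $k\ge1$. Tree-shaped CQs have the same complexity \cite{FJLPW,CDFL}, by way of the product simulation problem \cite{HKV}. Other subsequent work treats feature generation, with and without errors \cite{BBDK}, extremal explanations \cite{CDFL}, and bag semantics \cite{BLR}.

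Less is known about conjunctive regular path queries (CRPQs). Antonopoulos, Neven and Servais \cite{ANS} placed definability in EXPSPACE. Barcel\'o and Romero lowered this to coNEXPTIME, obtained EXPTIME for bounded treewidth, and asked for matching lower bounds. They also raised the problem of minimizing the number of misclassified examples. To our knowledge, the CRPQ lower bounds have remained open. Moreover, EXPTIME-completeness for each fixed $k$ does not tell us how the cost grows with $k$.

\medskip\noindent
\textbf{Our contributions:} We strengthen the completeness theorem of \cite{BR} in four ways. All lower bounds hold for unary relations over graph databases with five labels.
\begin{enumerate}
\item QBE and definability are EXPTIME-hard for \emph{every} class between the CQs of treewidth one and the two-way CRPQs. They are coNEXPTIME-hard if such a class contains all CQs. Thus both CRPQ upper bounds of \cite{BR} are optimal (Theorem~\ref{thm:gap} and Corollary~\ref{cor:crpq}).
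\item If the treewidth bound is part of the input and written in binary, both problems are 2EXPTIME-complete, for CQs as well as CRPQs (Theorem~\ref{thm:binary}). Minimizing the treewidth of an explanation is therefore harder than deciding whether one exists, unless $\mathrm{coNEXPTIME}=\mathrm{2EXPTIME}$.
\item For a fixed treewidth bound $k$ and a fixed number $m$ of positive examples, the pebble test for CQs runs in time $\|\D\|^{O(km)}$. We show, with no complexity assumption, that this exponent is optimal up to a constant factor once $km$ is large enough (Theorem~\ref{thm:time}).
\item For each fixed $0<\delta<1$, given $m$ positive and $m$ negative examples, it is EXPTIME-hard to tell whether some CQ of treewidth one makes no error or every two-way CRPQ makes more than $m-m^\delta$ errors (Theorem~\ref{thm:error}). The query that selects everything makes $m$ errors.
\end{enumerate}

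All four results come from one construction (Theorem~\ref{thm:transfer}). It turns a program that prints an exponentially large 3-CNF formula into a small set of examples. For each $k\ge3$, the examples have an explanation of treewidth at most $k$ exactly when the formula has a resolution refutation of width at most $k$, whether or not regular expressions are allowed.

Several ingredients are borrowed. Playing the pebble game against a fixed target is already the approach of \cite{BR}. Our target encodes the adaptable colorings of Hell and Zhu \cite{HZ}. Prime moduli are a familiar way of making products large, used for instance in the size bounds of \cite{CFJL}. We rely on the game characterization of resolution width by Atserias and Dalmau \cite{AD} and, for items 2 and 3, on a reduction of Berkholz \cite{Berkholz}.

\medskip\noindent
\textbf{Organization:} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:known} recalls the known tests. Section~\ref{sec:regular} deals with regular expressions and Section~\ref{sec:sync} with direct products. Section~\ref{sec:transfer} gives the main construction, and Section~\ref{sec:complexity} derives the complexity bounds. Section~\ref{sec:future} lists open questions.

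\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graph databases and direct products.}
A \emph{graph database} is a finite set of nodes with directed edges labeled over a finite alphabet. Loops are allowed. We view it as a relational database with a binary relation $E_c$ for each label $c$. We write $\|\D\|$ for the size of a database $\D$.

The domain of a \emph{direct product} $\prod_i A_i$ of relational structures is the Cartesian product of their domains. An atom holds in the product if it holds in every coordinate. The projections are homomorphisms, and homomorphisms from a structure to all the $A_i$ combine into a homomorphism to the product.

Throughout, $\Sigma=\{0,1,2,3,4\}$. By a \emph{graph} we mean a graph database over $\Sigma$ in which every $E_c$ is symmetric. Nodes joined by a $c$-edge are \emph{$c$-neighbors}. A node with a $c$-loop is its own $c$-neighbor.

\medskip\noindent\textbf{Queries and treewidth.}
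A CQ is an existentially quantified conjunction of relational atoms without constants. A CRPQ has atoms $L(y,z)$ instead, where $L$ is a regular language. Such an atom holds if the label of some path from $y$ to $z$ is in $L$. A two-way CRPQ (C2RPQ) may also use letters $c^-$, which traverse $c$-edges backwards. Over graph databases, $\CQ\subseteq\CRPQ\subseteq\CTRPQ$.

As in \cite{BR}, the \emph{treewidth} of a query is that of the undirected graph on its quantified variables in which two variables are adjacent if they share an atom. We write $\TW(k)$, $\CTW(k)$ and $\CCTW(k)$ for the CQs, CRPQs and C2RPQs of treewidth at most $k$. Treewidth does not increase under deletions or edge contractions.

\medskip\noindent\textbf{The decision problems.}
For a class $\C$ of queries we consider:
\begin{center}
\fbox{\begin{tabular}{ll}
PROBLEM: & $\C$-QBE\\
INPUT: & A database $\D$ and relations $S^+\neq\emptyset$ and $S^-$ over $\D$, of equal arity\\
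QUESTION: & Does some $q\in\C$ satisfy $S^+\subseteq q(\D)$ and $q(\D)\cap S^-=\emptyset$?
\end{tabular}}
\end{center}
Such a $q$ is a \emph{$\C$-explanation}. In \emph{$\C$-definability} the input is $(\D,S^+)$, and we ask for a \emph{$\C$-definition} of $S^+$, that is, a query $q\in\C$ with $q(\D)=S^+$.

\medskip\noindent\textbf{Pebble games and resolution.}
Suppose that some partial maps on a finite set $X$ are declared \emph{legal}. A \emph{$k$-strategy} is a nonempty family of legal maps, each defined on at most $k+1$ elements, such that:
\begin{enumerate}
\item the family is closed under restriction, and
\item each member defined on at most $k$ elements extends, within the family, to any given element of $X$.
\end{enumerate}
This is a winning strategy for the duplicator in the existential game with $k+1$ pebbles.

\begin{proposition}[\cite{DKV,AKV}]\label{prop:tw}
Let $k\ge1$, let $A$ and $A'$ be databases over the same schema, and let the legal maps be the partial homomorphisms from $A$ to $A'$. There is a $k$-strategy if and only if every Boolean query in $\TW(k)$ that holds in $A$ also holds in $A'$.
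\end{proposition}

Clauses of a 3-CNF formula have at most three literals, and may be empty. The \emph{width} of a resolution refutation is the largest number of literals in one of its clauses.

\begin{proposition}[\cite{AD}]\label{prop:res}
Let $k\ge3$, let $\varphi$ be a 3-CNF formula, and let the legal maps be the partial truth assignments that falsify no clause of $\varphi$. There is a $k$-strategy if and only if $\varphi$ has no resolution refutation of width at most $k$.
\end{proposition}

\section{The known tests for query by example and definability}\label{sec:known}

The following theorem is our point of departure.

\begin{theorem}[\cite{BR}]\label{thm:BR}
Fix $k\ge1$. QBE and definability are EXPTIME-complete for $\TW(k)$, in EXPTIME for $\CTW(k)$, and in coNEXPTIME for $\CRPQ$.
\end{theorem}

We also need the tests behind the first two upper bounds \cite[Sections 4 and 6]{BR}. Let $P$ be the product of $|S^+|$ copies of $\D$, and let $\bar a$ be the tuple over $P$ whose projections are the tuples of $S^+$.
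\begin{itemize}
\item \underline{Test for $\TW(k)$:} An explanation exists if and only if every entry of $\bar a$ occurs in an atom of $P$ and no $\bar b\in S^-$ admits a $k$-strategy. Here a partial map from $P$ to $\D$ is legal if adding $\bar a\mapsto\bar b$ to it gives a partial homomorphism.
\item \underline{Test for $\CTW(k)$:} An explanation exists if and only if no $\bar b\in S^-$ admits a $k$-strategy. Now the map $g$ obtained by adding $\bar a\mapsto\bar b$ must satisfy the following. For all $\bar u,\bar v$ in its domain there is a coordinate $i$ such that every label of a path from $u_i$ to $v_i$ also labels a path from $g(\bar u)$ to $g(\bar v)$.
\end{itemize}
For definability, take $S^-$ to be the complement of $S^+$. The upper bounds for CRPQs extend to C2RPQs, since we can add a reversed edge with a fresh label $c^-$ for each $c$-edge.

\section{Neutralizing regular expressions}\label{sec:regular}

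Reductions for CQs do not carry over directly to CRPQs. Suppose that $u$ has only a $0$-loop and $v$ has only a $1$-loop. No CQ atom constrains the pair $(u,v)$ in a product, but the atom $\{0,1\}(y,y)$ does. We avoid such extra constraints by choosing a negative example in which all of them hold.

Let $\HH$ be the graph with node set $\Sigma$ and
\[
E_c=(\Sigma\times\Sigma)\setminus\{(c,c)\}\qquad(c\in\Sigma).
\]
A homomorphism from a graph $A$ to $\HH$ is a \emph{coloring} of its nodes by $\Sigma$ in which no $c$-edge has both ends colored $c$. In particular, a $c$-loop forbids color $c$. By a \emph{$k$-strategy on $A$} we always mean one whose legal maps are the partial colorings.

Call a language \emph{tight} if it is $\{\varepsilon\}$, or $\{c\}$ for a letter $c$.

\begin{lemma}\label{lem:full}
If $L\subseteq\Sigma^*$ is nonempty and not tight, then $L(u,v)$ holds for all nodes $u,v$ of $\HH$.
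\end{lemma}

\begin{proof}
Suppose that $L$ contains a word $c_1\cdots c_t$ with $t\ge2$. For $1\le j<t$, choose $v_j\notin\{c_j,c_{j+1}\}$. Then $u,v_1,\dots,v_{t-1},v$ is a path with this label, since its $j$th edge has an end different from $c_j$.

Otherwise $L$ contains two words of length at most one. If $u\ne v$, the only such word that does not label a path from $u$ to $v$ is $\varepsilon$. If $u=v$, the only one is the letter $u$. So one of the two words labels such a path.
\end{proof}

Given graphs $A_1,\dots,A_m$, let $G_i$ consist of $A_i$ and a new node $r_i$, its \emph{hub}. The hub has a $0$-edge to every node of $G_i$, including itself, and no other edges. Let $\G(A_1,\dots,A_m)$ be the disjoint union of $G_1,\dots,G_m$ and $\HH$. We write $W$ for the set of nodes outside $\HH$, and $b$ for node $1$ of $\HH$.

\begin{lemma}\label{lem:hub}
Let $k\ge1$. The following hold over $\G(A_1,\dots,A_m)$.
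\begin{enumerate}
\item If there is no $k$-strategy on $\prod_{i\le m}A_i$, then $W$ has a $\TW(k)$-definition.
\item Let $\emptyset\ne T\subseteq\{1,\dots,m\}$. If there is a $k$-strategy on $\prod_{i\in T}A_i$, then every query in $\CCTW(k)$ that selects all $r_i$ with $i\in T$ also selects $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Proposition~\ref{prop:tw}, some Boolean query $\exists\bar y\,\psi$ in $\TW(k)$ holds in the product, and hence in every $A_i$, but fails in $\HH$. Passing to a component that fails in $\HH$, we may assume that $\psi$ is connected. Let $y_1$ be one of its variables and put
\[
q(x)=\exists z\,\exists\bar y\,\bigl(E_0(x,z)\wedge E_0(z,y_1)\wedge\psi\bigr).
\]
This query is in $\TW(k)$. It selects every node of $G_i$, with $z=r_i$. Being connected, it selects no node of $\HH$.

(2) Let $\gamma(x)$ be such a query. Since all edge relations are symmetric, we may replace each letter $c^-$ by $c$. The components of $\gamma$ that do not contain $x$ are true in the database, so we may drop them. Then, for each $i\in T$, there is a satisfying assignment $h_i$ with values in $G_i$ and $h_i(x)=r_i$. In particular, all languages in $\gamma$ are nonempty.

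Delete the atoms whose language is not tight. Then identify variables joined by an $\{\varepsilon\}$-atom and delete those atoms too. The result is a conjunction $q(x)$ of edge atoms. Its treewidth is at most $k$, since the graph of quantified variables has only undergone deletions and contractions. Each $h_i$ induces a satisfying assignment of $q$. By Lemma~\ref{lem:full}, it suffices to satisfy $q$ in $\HH$ with $x\mapsto1$.

Let $U$ be the set of variables $y$ such that $h_i(y)=r_i$ for some $i\in T$. Then $x\in U$, and every atom containing a variable of $U$ has label $0$. Sending all of $U$ to $1$ satisfies these atoms, whatever the values of the other variables. The remaining atoms form a Boolean CQ of treewidth at most $k$, which $(h_i)_{i\in T}$ maps into $\prod_{i\in T}A_i$. By Proposition~\ref{prop:tw}, it holds in $\HH$.
\end{proof}

\section{Synchronizing the direct product}\label{sec:sync}

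Our graphs will have nodes of several sorts, and only tuples of nodes of the same sort should matter in their product. We enforce this using labels $3$ and $4$.

Fix \emph{sorts} $1,\dots,\nu$ and a nonempty \emph{list} $\Lambda_s\subseteq\{0,1,2\}$ for each sort $s$. A \emph{sorted graph} is a graph in which every node has a sort and:
\begin{itemize}
\item every non-loop edge has its label in $\{0,1,2\}$ and joins nodes of different sorts;
\item a node of sort $s$ has a $c$-loop exactly when $c\in\Sigma\setminus\Lambda_s$.
\end{itemize}
Thus a node must take a color from its list. The \emph{sorted product} $\boxtimes_iA_i$ is the subgraph of $\prod_iA_i$ induced by the tuples whose entries all have the same sort. It is again a sorted graph.

Put $\ell_s=3^s$. From a sorted graph $A$ we obtain $\widehat A$ as follows. At each node $u$ of sort $s$, remove the $3$-loop and attach a \emph{tail}
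\[
u=u^0,\ u^1,\ \dots,\ u^{\ell_s-1}.
\]
The edge $u^ju^{j+1}$ has label $3$ for even $j$ and label $4$ for odd $j$. Every new node has loops labeled $0$, $1$ and $2$. The \emph{tip} $u^{\ell_s-1}$ also has a $3$-loop. We say that $u^j$ has sort $s$ and \emph{depth} $j$. Since $u$ keeps its $4$-loop and $\ell_s$ is odd, every node of $\widehat A$ has exactly one $3$-neighbor and exactly one $4$-neighbor.

A $k$-strategy \emph{forces} a node to $c$ if all its members defined on that node color it $c$. For $k\ge1$ we have:
\begin{quote}
$(*)$ If $v$ is forced to $c$ and $u$ is a $c$-neighbor of $v$, then no member gives $u$ color $c$.
\end{quote}
Indeed, we could restrict such a member to $u$ and then extend it to $v$.

\begin{lemma}\label{lem:sync}
Let $k,t\ge1$, and let $A_1,\dots,A_t$ be sorted graphs with the same sorts and lists. There is a $k$-strategy on $\prod_i\widehat{A_i}$ if and only if there is one on $\boxtimes_iA_i$.
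\end{lemma}

\begin{proof}
Write $P=\prod_i\widehat{A_i}$ and $A=\boxtimes_iA_i$. Call a node of $P$ \emph{pure} if its entries agree in both sort and depth, and \emph{mixed} otherwise. An edge between pure nodes is a loop in all coordinates, a tail edge in all coordinates, or an original non-loop edge in all coordinates. Hence the pure nodes induce a copy of $\widehat A$.

Every $k$-strategy on $\widehat A$ forces the tips to $4$. Applying $(*)$ along each tail, we see that odd depths are forced to $3$, positive even depths are forced to $4$, and depth $0$ never gets color $3$. So the strategy restricts to one on $A$. Conversely, a strategy on $A$ extends to $\widehat A$ by using these fixed colors on the tails.

It remains to color the mixed nodes by a map $\chi$ such that
\begin{equation}\label{eq:mixed}
\text{if }\chi(\bar z)=c,\text{ then every $c$-neighbor $\bar z'$ of $\bar z$ is mixed and }\chi(\bar z')\ne c.
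\end{equation}
Then no edge with a mixed end can be violated, however the pure nodes are colored. Strategies on the pure part therefore extend to $P$ by using $\chi$, and strategies on $P$ clearly restrict to the pure part.

\smallskip\noindent\emph{Exits.}
Call $\bar z$ an \emph{$s$-exit} if each entry either has sort $s$ and depth $0$, or has a larger sort and depth $2\ell_s-1$, and both kinds of entry occur. Let $c\in\Lambda_s$, and let $\bar z'$ be a $c$-neighbor of an $s$-exit. The entries of positive depth follow loops and stay where they are. Those of depth $0$ have no $c$-loop, so they move to nodes of depth $0$ and sort different from $s$. Thus $\bar z'$ is mixed. Its sorts prevent it from being an $s$-exit, and its depths prevent it from being any other exit.

\smallskip\noindent\emph{Components.}
Consider the subgraph of $P$ formed by the edges labeled $3$ or $4$. Every node has exactly one edge of each label, and the neighbors of pure nodes are pure. So each component is entirely pure or entirely mixed. Let $K$ be a mixed component.

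If $K$ has no loop, it is a cycle with alternating labels, possibly of length two. Orient it, and color each node with the label of its outgoing edge. This satisfies \eqref{eq:mixed} on $K$.

Suppose that $K$ has a loop. We first find a node of $K$ all of whose entries have depth $0$. A node with a $4$-loop is of this kind. A node with a $3$-loop consists of tips. From such a node, follow the labels $4,3,4,\dots$ for $3^\nu$ steps. An entry of sort $s$ crosses its tail and takes the loop at the far end once every $\ell_s$ steps. As $3^\nu/\ell_s$ is odd, all entries finish at depth $0$.

The node just found is mixed, so its entries do not all have the same sort. Let $s$ be the least of their sorts, and follow the labels $3,4,3,\dots$ for $2\ell_s-1$ steps. Entries of sort $s$ go to the tip, take its loop, and return to depth $0$. The others have tails with at least $3\ell_s$ nodes and reach depth $2\ell_s-1$. So $K$ contains an $s$-exit.

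Choose one such exit and give it a color from $\Lambda_s$. Color every other node of $K$ with the label of the first edge on a shortest path in $K$ to this exit. If such a node gets color $c$, its unique $c$-neighbor is the next node on that path. This neighbor is either the exit or is colored with the other label in $\{3,4\}$. Thus \eqref{eq:mixed} holds at these nodes. It also holds at the chosen exit: the relevant neighbors are mixed and are not exits, so they get color $3$ or $4$.
\end{proof}

\section{From resolution width to the treewidth of explanations}\label{sec:transfer}

Fix a universal Turing machine with an output tape, whose simulation overhead is a polynomial of fixed degree. Let $\pi$ be a binary word, which we call a \emph{program}, and let $N>|\pi|$. If the machine halts on $\pi$ within $N$ steps and prints a 3-CNF formula, let $\varphi(\pi,N)$ be that formula. Otherwise let it be the formula with no clauses. We renumber its variables in order of appearance, so that they belong to $\{0,\dots,N-1\}$. We write every nonempty clause with exactly three literals, repeating one if necessary.

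\begin{theorem}\label{thm:transfer}
There is a polynomial-time algorithm with the following behavior. Its input is a program $\pi$ and integers $1\le n\le m$ and $B\ge2$ in unary, where $B$ is a power of two and $B^n>|\pi|$. Its output is a graph $\G$ of the form used in Section~\ref{sec:regular}, with hubs $r_1,\dots,r_m$. With $\varphi=\varphi(\pi,B^n)$, the following hold over $\G$.
\begin{enumerate}
\item For every $k\ge3$, these statements are equivalent:
\begin{enumerate}
\item $\varphi$ has a resolution refutation of width at most $k$;
\item $W$ has a $\TW(k)$-definition;
\item some query in $\CCTW(k)$ selects at least $n$ hubs but does not select $b$.
\end{enumerate}
\item If $\varphi$ contains the empty clause, then $W$ has a $\TW(1)$-definition.
\end{enumerate}
\end{theorem}

We first build $m$ small structures such that a fixed Datalog program computes $\varphi$ on the product of any $n$ or more of them. We then express the Datalog program and the clauses it derives as a coloring problem. Throughout this section, $N=B^n$.

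\subsection{Computing the formula in a product}

Let $\mathcal W$ be the word structure of $\pi\#^{N-|\pi|}$. Its domain is $\{0,\dots,N-1\}$, and its relations are $\mathit{Min}$, $\mathit{Max}$, $\mathit{Succ}$ and the letter predicates $P_0,P_1,P_\#$.

Over structures with successor, minimum and maximum, every polynomial-time query is definable in Datalog with negation on input relations \cite{Papadimitriou}; see also \cite[Section 17.4]{AHV}. On word structures this negation can be removed. The order is the transitive closure of $\mathit{Succ}$, and inequality and the complements of all input relations are positively definable from the order and the letter predicates.

The formula $\varphi$ can be computed from $\mathcal W$ in time polynomial in $N$. Hence one fixed negation-free Datalog program $\Pi_0$ defines the following predicates on every such $\mathcal W$. Here $a^+$ and $a^-$ denote the two literals of variable $a$.
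\begin{itemize}
\item For each $\sigma\in\{+,-\}^3$, the predicate $C_\sigma(a_1,a_2,a_3)$ says that $a_1^{\sigma_1}\vee a_2^{\sigma_2}\vee a_3^{\sigma_3}$ is a clause of $\varphi$.
\item A unary predicate $\mathit{Empty}$ is nonempty exactly when $\varphi$ contains the empty clause.
\end{itemize}

Let $h=\log_2N$, and let $p_1,\dots,p_m$ be the first $m$ primes greater than $B$. Their values are polynomial in $B+m$. The elements of the structure $F_i$ are the triples $(t,u,v)$ with $0\le t\le h$, $u\in\mathbb Z_{p_i}$ and $0\le v\le|\pi|$. Its relations are as follows, where $\beta\in\{0,1\}$ and positions in $\pi$ start at $0$.
\begin{itemize}
\item $\mathit{Root}$ contains only $(0,0,0)$, and $\mathit{Leaf}$ holds when $t=h$.
\item $\mathit{Child}_\beta$ links $(t,u,v)$ to $(t+1,\,2u+\beta,\,\min(2v+\beta,|\pi|))$ for $t<h$.
\item $\mathit{Min}$ holds when $u=0$, and $\mathit{Max}$ holds when $u=N-1$ in $\mathbb Z_{p_i}$.
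\item $\mathit{Succ}$ links $(t,u,v)$ to $(t',u',v')$ when $u'=u+1$ in $\mathbb Z_{p_i}$.
\item $P_\beta$ holds when $v<|\pi|$ and $\pi_v=\beta$, and $P_\#$ holds when $v=|\pi|$.
\end{itemize}

We obtain a Datalog program $\Pi$ from $\Pi_0$ in three steps. First, add $\mathit{Pos}(z)$ to the body of each rule for every variable $z$ of that rule. Next, add the rules
\begin{align*}
\mathit{Reach}(z)&\leftarrow\mathit{Root}(z),\\
\mathit{Reach}(z')&\leftarrow\mathit{Reach}(z),\mathit{Child}_\beta(z,z')\qquad(\beta=0,1),\\
\mathit{Pos}(z)&\leftarrow\mathit{Reach}(z),\mathit{Leaf}(z).
\end{align*}
Finally, split rules using auxiliary predicates until each body has at most two intensional atoms. Note that $\Pi$ does not depend on the input.

\begin{lemma}\label{lem:crt}
Let $F=\prod_{i\in T}F_i$ with $|T|\ge n$. The numbers $0,\dots,N-1$ can be identified with distinct elements of $F$ in such a way that $\Pi$ derives on $F$ exactly the same $C_\sigma$-facts and $\mathit{Empty}$-facts as $\Pi_0$ derives on $\mathcal W$.
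\end{lemma}

\begin{proof}
In $F_i$, following a binary word of length $t\le h$ and value $a$ from the root leads to $(t,a\bmod p_i,\min(a,|\pi|))$. In the product, all coordinates follow the same word. So $\mathit{Pos}$ consists of the elements
\[
\langle a\rangle=\bigl((h,\ a\bmod p_i,\ \min(a,|\pi|))\bigr)_{i\in T},\qquad 0\le a<N.
\]
Since $\prod_{i\in T}p_i>N$, two integers in $\{0,\dots,N\}$ that agree modulo all these primes are equal. Hence $a\mapsto\langle a\rangle$ is injective, and it preserves and reflects $\mathit{Min}$, $\mathit{Max}$ and $\mathit{Succ}$. The third component ensures the same for the letter predicates. Thus $\mathit{Pos}$ induces a copy of $\mathcal W$, and $\Pi$ runs $\Pi_0$ on this copy.
\end{proof}

\subsection{Encoding rules and clauses as a coloring problem}

For a structure $F$ over the input schema of $\Pi$, define a sorted graph $A(F)$ with the following nodes and non-loop edges. Its loops are determined by the lists.
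\begin{enumerate}
\item For each intensional predicate $R$ and tuple $\bar a$ over $F$ of the right arity, there is a \emph{fact node} $R(\bar a)$ with list $\{0,1\}$. A $1$-edge joins it to its own \emph{twin}, which has list $\{1,2\}$.
\item For each rule $\rho$ and each assignment to its variables that satisfies its extensional atoms, there is a \emph{rule node}. Its list is $\{0,\dots,j\}$, where $j\le2$ is the number of intensional body atoms. It has a $0$-edge to the instantiated head. If $j\ge1$, it has a $1$-edge to the first intensional body fact. If $j=2$, it has a $2$-edge to the twin of the second.
\item For each $a\in F$, there is an \emph{alarm} with list $\{1\}$ and a $1$-edge to $\mathit{Empty}(a)$.
\item For each $a\in F$, there are \emph{literal nodes} $a^+$ and $a^-$ with list $\{0,1\}$, joined by a $0$-edge.
\item For each $\sigma\in\{+,-\}^3$, $\bar a\in F^3$ and $i\in\{1,2,3\}$, there are a \emph{guard} and a \emph{corner}, both with list $\{0,1,2\}$. The guard has a $0$-edge to the corner, a $1$-edge to $a_i^{\sigma_i}$, and a $2$-edge to the twin of $C_\sigma(\bar a)$. Any two of the three corners of $(\sigma,\bar a)$ are joined by both a $1$-edge and a $2$-edge.
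\end{enumerate}
The sort of a node is its kind together with $R$, $\rho$, the sign, or $(\sigma,i)$, as appropriate. The set of sorts is fixed, and the listed edges join different sorts.

The nodes of a given sort are indexed by the tuples over $F$ that satisfy a fixed, possibly empty, conjunction of atoms. For two distinct sorts and a label, either there are no edges, or the edges are described by a single conjunction of equalities between entries of the two index tuples. Both kinds of condition are evaluated coordinatewise in a product. Therefore
\begin{equation}\label{eq:commute}
\boxtimes_{i\in T}A(F_i)\ \cong\ A\Bigl(\prod_{i\in T}F_i\Bigr).
\end{equation}

\begin{lemma}\label{lem:width}
Let $F=\prod_{i\in T}F_i$ with $|T|\ge n$.
\begin{enumerate}
\item If $\varphi$ contains the empty clause, there is no $k$-strategy on $A(F)$ for any $k\ge1$.
\item For $k\ge3$, there is a $k$-strategy on $A(F)$ if and only if $\varphi$ has no resolution refutation of width at most $k$.
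\end{enumerate}
\end{lemma}

\begin{proof}
We use the identification of Lemma~\ref{lem:crt}. Every $k$-strategy with $k\ge1$ forces each derived fact to $1$ and its twin to $2$. This follows by induction on derivations. If it holds for the body facts of a rule instance, then $(*)$ successively forces the rule node to $0$, the head to $1$, and the twin of the head to $2$.

Alarms are forced to $1$. By $(*)$, no strategy can then exist if an $\mathit{Empty}$-fact is derived. This proves (1). It also proves (2) when $\varphi$ contains the empty clause, so assume that it does not. By Proposition~\ref{prop:res}, it suffices to translate strategies in both directions.

\smallskip\noindent\emph{From colorings to assignments.}
Take a $k$-strategy on $A(F)$. Consider its members that are defined only on nodes $a^+$ with $a$ a variable of $\varphi$. Read color $0$ as true and color $1$ as false. The resulting family of partial assignments is nonempty and has the restriction and extension properties. Suppose that one of them falsifies a clause $(\sigma,\bar a)$.

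Take the corresponding member and put token $i$ on $a_i^+$, for $i=1,2,3$. Tokens may share a node. To move a token, we restrict the current member to the nodes carrying tokens and then extend it to the destination. This is possible because $k\ge3$, and it leaves the colors under the other tokens unchanged.

If $\sigma_i=+$, token $i$ sees color $1$. If $\sigma_i=-$, it sees color $0$, and we move it to $a_i^-$, where it must see color $1$. Now move it to the $i$th guard of the clause. The guard cannot get color $1$. Nor can it get color $2$, because the twin of $C_\sigma(\bar a)$ is forced to $2$. So it gets color $0$. Move the token on to the corner, which must get color $1$ or $2$.

After doing this for all three tokens, we have a member that colors the three corners from $\{1,2\}$. Two of them have the same color, which violates an edge. Hence no assignment in the family falsifies a clause.

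\smallskip\noindent\emph{From assignments to colorings.}
Let $\mathcal S$ be a $k$-strategy for $\varphi$. A variable $a$ of $\varphi$ \emph{owns} the nodes $a^+$ and $a^-$. It also owns the $i$th guard and corner of each clause $(\sigma,\bar a)$ of $\varphi$ with $a_i=a$. Each owned node thus has one owner and an associated literal. We color the unowned nodes once and for all:
\begin{itemize}
\item Derived facts get $1$ and their twins get $2$. Other facts get $0$ and their twins get $1$.
\item A rule node gets $0$ if its head is derived. Otherwise one of its intensional body facts is not derived, and it gets the position, $1$ or $2$, of such a fact.
\item Alarms get $1$. Unowned literal nodes $a^+$ and $a^-$ get $0$ and $1$, respectively.
\item Unowned guards get $2$ and unowned corners get $0$.
\end{itemize}
No edge between these nodes is violated. For alarms this is because no $\mathit{Empty}$-fact is derived. For an unowned guard it is because its fact $C_\sigma(\bar a)$ is not derived.

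Consider all maps $f$ on at most $k+1$ nodes that use these colors on unowned nodes and satisfy the following condition. Some $\alpha\in\mathcal S$ is defined on the owners of all owned nodes in the domain of $f$, and $f$ colors these nodes according to the table
\begin{center}
\begin{tabular}{l|ccc}
 & literal node & guard & corner\\ \hline
literal true under $\alpha$ & $0$ & $1$ & $0$\\
literal false under $\alpha$ & $1$ & $0$ & $1$ or $2$
\end{tabular}
\end{center}
with distinct colors on any two false corners of the same clause.

These requirements respect all edges between owned nodes. An edge between an owned and an unowned node is either a $2$-edge at an owned guard or a $1$-edge at an unowned guard. In both cases the color of the guard differs from the label. So these maps are partial colorings. They form a nonempty family closed under restriction.

Suppose that $f$ is defined on at most $k$ nodes. It extends to an unowned node by using the fixed color. For a new owned node, restrict $\alpha$ to the at most $k$ owners in use, and extend it in $\mathcal S$ to the new owner. The table then determines the new color, unless the node is a false corner. In that case at most one other false corner of its clause is in the domain of $f$, since the clause is not falsified. So one of the colors $1$ and $2$ is available. The family is therefore a $k$-strategy.
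\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $A_i=\widehat{A(F_i)}$ and output $\G=\G(A_1,\dots,A_m)$. Each $F_i$ has polynomial size, and $\Pi$, the sorts and the tail lengths are fixed. So the construction takes polynomial time.

Let $|T|\ge n$ and $k\ge3$. By Lemma~\ref{lem:sync}, equation~\eqref{eq:commute} and Lemma~\ref{lem:width}(2), statement (a) holds if and only if there is no $k$-strategy on $\prod_{i\in T}A_i$. Taking $T=\{1,\dots,m\}$, Lemma~\ref{lem:hub}(1) shows that (a) implies (b). A definition of $W$ selects all hubs and not $b$, so (b) implies (c). If (c) holds, let $T$ index the selected hubs. By Lemma~\ref{lem:hub}(2) there is no $k$-strategy on $\prod_{i\in T}A_i$, which gives (a).

Part 2 follows in the same way from Lemma~\ref{lem:width}(1) and Lemma~\ref{lem:hub}(1) with $k=1$.
\end{proof}

\section{The complexity of query by example and definability}\label{sec:complexity}

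From the graph $\G$ of Theorem~\ref{thm:transfer} we form the QBE instance $(\G,\{r_1,\dots,r_m\},\{b\})$ and the definability instance $(\G,W)$. A definition of $W$ is an explanation for the former, and any such explanation selects all hubs but not $b$. All lower bounds in this section hold for unary relations over graphs with labels in $\Sigma$. Except in Theorem~\ref{thm:error}, the QBE instances have one negative example.

Suppose that a map $w\mapsto\varphi_w$ from words to 3-CNF formulas is computable in time $2^{|w|^{O(1)}}$. Let $\pi$ be a program for this map with $w$ built in. Take $B=2$ and let $n$ be a sufficiently large polynomial in $|w|$, so that $\varphi(\pi,2^n)$ is $\varphi_w$ up to renaming. For any polynomially bounded $m\ge n$, Theorem~\ref{thm:transfer} produces the two instances in time polynomial in $|w|$. We call them the \emph{instances for $\varphi_w$}, and take $m=n$ unless stated otherwise.

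\subsection{Conjunctive regular path queries}

\begin{theorem}\label{thm:gap}
Let $\C\subseteq\CTRPQ$ be a class of queries over $\Sigma$.
\begin{enumerate}
\item If $\TW(1)\subseteq\C$, then $\C$-QBE and $\C$-definability are EXPTIME-hard.
\item If $\CQ\subseteq\C$, then both problems are coNEXPTIME-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\varphi_w$ is satisfiable, it has no refutation of any width. By Theorem~\ref{thm:transfer}(1), the instances for $\varphi_w$ then have no C2RPQ explanation or definition.

(1) Let $L$ be in EXPTIME. Let $\varphi_w$ consist of the empty clause if $w\in L$, and have no clauses otherwise. In the first case $W$ has a $\TW(1)$-definition. In the second, $\varphi_w$ is satisfiable.

(2) Let $L$ be in coNEXPTIME. The Cook--Levin construction, applied to a nondeterministic machine for the complement of $L$, gives in exponential time a 3-CNF formula $\varphi_w$ that is unsatisfiable exactly when $w\in L$. An unsatisfiable formula has a resolution refutation of some width, so in that case $W$ has a $\CQ$-definition.
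\end{proof}

Together with the upper bounds of Section~\ref{sec:known}, this answers the question of \cite{BR}.

\begin{corollary}\label{cor:crpq}
QBE and definability are coNEXPTIME-complete for $\CRPQ$ and $\CTRPQ$. For each fixed $k\ge1$, they are EXPTIME-complete for $\CTW(k)$ and $\CCTW(k)$.
\end{corollary}

\subsection{Treewidth as part of the input}

We now need hard formulas whose width threshold can be prescribed in advance. We obtain them through the game of Kasai, Adachi and Iwata \cite{KAI}. An instance has a finite set of points, $\kappa$ pebbles on distinct points, a goal point, and a set of rules, which are triples of distinct points. A rule $(u,v,z)$ allows the pebble on $u$ to move to $z$, provided that $v$ is occupied and $z$ is free. Two players move alternately, starting with Player~1. He wins by moving a pebble to the goal or by leaving Player~2 without a move. Our instances have an unreachable goal, so Player~2 wins all plays in which she is never stuck.

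\begin{proposition}[{\cite[Lemmas 6, 11, 12 and Section 3]{Berkholz}}]\label{prop:berkholz}
Given an instance of this game with $\kappa$ pebbles, one can compute in polynomial time a 3-CNF formula that has a resolution refutation of width at most $\kappa+1$ if and only if Player~1 has a winning strategy.
\end{proposition}

That this game simulates Turing machines is due to \cite{KAI,AIK}. We include a proof with the parameters we need. One-tape machines are deterministic and have a one-way infinite tape. They accept by remaining forever on cell $0$, in a distinguished state and scanning a blank.

\begin{lemma}\label{lem:machine}
Fix a one-tape machine $M$. Given a word $w$ and integers $d\ge1$, $k\ge2d+3$ and $D\ge|w|+2$, one can compute a 3-CNF formula that has a refutation of width at most $k$ if and only if $M$ accepts $w$ in fewer than $D^d$ steps. This takes time $O((k+D)^c)$, where $c$ does not depend on $M$.
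\end{lemma}

\begin{proof}
Consider the computation table of $M$ with times and cells in $\{0,\dots,D^d-1\}$. Each entry at a positive time is a fixed function of the three nearest entries in the preceding row, with a border symbol for cells out of range. A \emph{claim} $(t,j,\gamma)$ asserts that the entry at time $t$ and cell $j$ is $\gamma$.

Player~1 starts with the claim that the entry at $(D^d-1,0)$ is accepting. To defend a claim with $t>0$, he names three entries that yield $\gamma$, and loses if there are none. Player~2 picks one of them as the next claim. Claims about time $0$ or the border are checked directly. By induction on $t$, Player~1 wins exactly from the true claims.

To implement this, write $t$ and $j$ in base $D$. The $i$th of these $2d$ digits is stored by a pebble on one of the points $(i,0),\dots,(i,D-1)$. Another pebble moves among \emph{control points}, which are the states of a finite controller. One more rests forever on a point $o$. The controller has three kinds of instruction.
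\begin{itemize}
\item The rule $(q,o,q')$ passes control from $q$ to $q'$.
\item The rule $(q,(i,a),q')$ does so only if digit $i$ has value $a$.
\item To change digit $i$ from a value $a$ just read to $a'\ne a$, control enters a dedicated point $q$. The rules $((i,a),q,(i,a'))$ and $(q,(i,a'),q')$ then force two successive moves.
\end{itemize}
These instructions suffice to increment, decrement and test the counters digit by digit. Since $D>|w|$, an entry at time $0$ is determined by the last digit of $j$ and by whether its other digits vanish. The controller needs to remember one digit index, one digit value and a constant amount of further information. It therefore has $O(dD)$ states.

All moves other than the players' choices are forced, and a play ends at a control point with no applicable rule. Let the controller also record whose turn it is. By inserting an idle move when necessary, it gives each choice to the correct player and ends each play on the loser's turn.

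We have used $2d+2\le k-1$ pebbles. Add pebbles on isolated points until there are exactly $k-1$, add an isolated free goal, and apply Proposition~\ref{prop:berkholz}.
\end{proof}

\begin{theorem}\label{thm:binary}
If $k\ge1$ is part of the input and written in binary, then QBE and definability are 2EXPTIME-complete for each of $\TW(k)$, $\CTW(k)$ and $\CCTW(k)$.
\end{theorem}

\begin{proof}
For the upper bound, use the tests of Section~\ref{sec:known}. The product $P$ has exponential size, so there are at most doubly exponentially many partial maps from $P$ to $\D$, whatever $k$ is. Legality of a map can be checked in exponential time, including the containment tests between regular languages. Start with all legal maps on at most $k+1$ elements, and repeatedly delete those that violate the restriction or extension property. A strategy exists exactly when some map survives. This is repeated for at most exponentially many tuples $\bar b$.

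For the lower bound, let a one-tape machine decide a language $L$ in fewer than $2^{2^{p(|w|)}}$ steps, where $p$ is a polynomial. Put $d=2^{p(|w|)}$, $D=|w|+2$ and $k=2d+3$. Lemma~\ref{lem:machine} gives, in exponential time, a formula $\varphi_w$ that has a refutation of width at most $k$ exactly when $w\in L$. The binary representation of $k$ and the instances for $\varphi_w$ are computable in polynomial time. By Theorem~\ref{thm:transfer}(1), this is a reduction to each of the stated problems.
\end{proof}

\subsection{The exponent for a fixed number of examples}

With $m$ positive examples, the product $P$ has size $\|\D\|^{O(m)}$. The deletion procedure above thus solves $\TW(k)$-QBE in time $\|\D\|^{O(km)}$. We show that an exponent proportional to $km$ is unavoidable.

\begin{theorem}\label{thm:time}
There are constants $\eta>0$ and $K$ such that the following holds for all fixed $k,m\ge1$ with $km\ge K$. No deterministic multitape Turing machine decides $\TW(k)$-QBE in time $O(\|\D\|^{\eta km})$ on instances with $m$ positive examples and one negative example. The same holds for $\CTW(k)$ and $\CCTW(k)$.
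\end{theorem}

\begin{proof}
Put $d=\max(1,\lfloor(k-3)/2\rfloor)$, so that $d\ge k/6$. Assume $km\ge48$. Then $e=\lfloor(dm-1)/2\rfloor$ satisfies $e-1\ge dm/4$. By the time hierarchy theorem, some language $L$ is decidable in time $O(|w|^e)$ but not in time $O(|w|^{dm/4})$. A one-tape machine $M$ decides $L$ in time $O(|w|^{2e})$, and hence in fewer than $(|w|+2)^{dm}$ steps on all sufficiently long inputs. The finitely many short inputs can be handled separately. Below, the exponents $c_1,c_2,c_3\ge1$ are independent of $k$, $m$ and $M$.

We compute a formula $\varphi_w$ in time $O(|w|^{c_1m})$. If $k\ge5$, then $k\ge2d+3$, and we use Lemma~\ref{lem:machine} with $D=(|w|+2)^m$. If $k\le4$, then $d=1$, and we simply run $M$. We output the empty clause if it accepts, and no clauses otherwise.

The universal machine prints $\varphi_w$ from a program of length $O(|w|)$ in time $O(|w|^{c_2m})$. Apply Theorem~\ref{thm:transfer} with $n=m$, taking for $B$ the least power of two above $|w|^{c_2+1}$. For long inputs, $B^m$ exceeds both this running time and the length of the program. We obtain a QBE instance in time $O(|w|^{c_3})$.

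For each of the three classes, this instance has an explanation exactly when $w\in L$. For $k\ge5$ this is part 1 of the theorem. For $k\le4$, use part 2 when $w\in L$, and part 1 with width $4$ when $w\notin L$.

Set $\eta=1/(24c_3)$ and $K=48c_3$. An algorithm running in time $O(\|\D\|^{\eta km})$ would decide $L$ in time $O(|w|^{km/24})$. Since $km/24\le dm/4$, this contradicts the choice of $L$.
\end{proof}

\subsection{Explanations with errors}

A query \emph{misclassifies} the positive examples that it omits and the negative examples that it selects. If there are equally many of each kind, the query selecting all nodes misclassifies half of the examples. It is hard to tell whether one can do noticeably better.

\begin{theorem}\label{thm:error}
Fix $0<\delta<1$. Given a graph and disjoint sets of nodes $S^+$ and $S^-$ with $|S^+|=|S^-|=m$, it is EXPTIME-hard to distinguish between the following cases:
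\begin{enumerate}
\item there is a $\TW(1)$-explanation;
\item every C2RPQ misclassifies more than $m-m^\delta$ of the $2m$ examples.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the reduction of Theorem~\ref{thm:gap}(1) with $m=n^{\lceil1/\delta\rceil}$, so that $n\le m^\delta$. Add $m-1$ further disjoint copies of $\HH$. Let $S^+$ be the set of hubs, and let $S^-$ consist of the $m$ copies of $b$. As C2RPQs are preserved under homomorphisms, the answers on old nodes do not change, and a query selects either all copies of $b$ or none.

If $w\in L$, there is a $\TW(1)$-explanation. Otherwise $\varphi_w$ is satisfiable. By Theorem~\ref{thm:transfer}(1), every C2RPQ then selects either fewer than $n$ hubs or all of $S^-$. In both cases it misclassifies more than $m-n\ge m-m^\delta$ examples.
\end{proof}

\section{Future work}\label{sec:future}

Our construction uses three labels for constraints and two for synchronizing the product. We do not know whether the CRPQ lower bounds hold over smaller alphabets. The one-letter case seems to need a different negative example.

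Theorem~\ref{thm:time} determines the exponent for CQs only up to a constant factor, and for CRPQs it gives only a lower bound. The CRPQ test involves containment of regular languages even when $k$ and $m$ are fixed, and it would be interesting to determine the complexity of that case.

\end{document}
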